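# Assortment Optimization under the Multinomial Logit Model with Product Synergies of Bounded Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multinomial logit model with additive, non-negative product synergies on an arbitrary synergy graph, with positive base weights and non-negative profits. The leverage $\kappa$ measures how much one product can raise the sales of another in a two-product assortment, relative to its own sales. Every regular instance has $\kappa=0$. Revenue-ordered assortments earn a tight $1/(2+\kappa)$-fraction of the optimal profit. An $\Omega(1/\sqrt{1+\kappa})$-fraction is attainable in polynomial time, and a $(1-\epsilon)$-fraction in time $n^{O((1+\kappa)\log n/\epsilon^3)}$. Under the exponential time hypothesis, the polynomial-time guarantee is optimal up to a constant factor for each fixed $\kappa$, and the last runtime is nearly optimal for small fixed $\epsilon$ and polylogarithmic $\kappa$.

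*Keywords:* Assortment optimization, synergy, regularity, approximation scheme

## 1. Introduction

A retailer can sometimes sell more of a product by displaying another one next to it [17]. Lo and Topaloglu [15] capture this effect with a synergistic multinomial logit model (MNL), in which each offered product adds to the preference weights of the others. They prove that assortment optimization is NP-hard, and they recover tractability by restricting which pairs of products interact.

Their hard instances are extreme in a second respect: no product sells when it is offered alone, so synergy creates all of the demand. In general, a product that raises the weight of another also competes with it, and the net effect on sales can be small or negative. We ask how the difficulty of the problem depends on this net effect when any pair of products may interact. To our knowledge, this has not been studied even for *regular* instances, in which adding a product never raises the purchase probability of another. These include all instances that are consistent with random utility maximization.

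**Our Contributions:** We consider $n$ products with non-negative profits, positive base weights, and non-negative additive synergy weights. We define the *leverage* $\kappa$ of an instance from its assortments of size one and two, so it can be computed in $O(n^2)$ operations. For example, a product that sells with probability $0.1$ on its own, and doubles the sales of a second product when the two are paired, has leverage $10$ on that product.

The leverage governs approximability on every synergy graph. In the table, ETH is the exponential time hypothesis.

| Algorithm | Fraction of optimal profit | Limit |
|---|---|---|
| Revenue-ordered | $1/(2+\kappa)$ | Tight for every $\kappa$ |
| Polynomial time | $\Omega(1/\sqrt{1+\kappa})$ | Under ETH, tight up to an absolute constant for every fixed $\kappa$ |
| Time $n^{O((1+\kappa)\log n/\epsilon^3)}$ | $1-\epsilon$ | Under ETH, if $1+\kappa\le(\log n)^c$ and $\epsilon$ is a small constant, the exponent $2+c$ in the runtime $2^{O((\log n)^{2+c})}$ is optimal |

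In particular, regular instances admit a quasi-polynomial time approximation scheme and, under ETH, no polynomial-time approximation scheme.

**Literature Review:** The closest work is [15], which builds on the welfare-based models of [10] and gives exact algorithms for synergy paths, trees, and graphs of low treewidth. Our guarantees are approximate, but they allow any graph. Related logit models with context effects appear in [19, 20]. Pairwise terms also arise when customers buy several products: [8] round a linear program for the multivariate MNL, and [12] prove $n^{1-\epsilon}$-hardness for logit-based multi-purchase models.

Regularity alone does not make assortment optimization approximable. Ranking-based models are regular, yet they are hard to approximate within $n^{1-\epsilon}$ [2]. For general regular models, revenue-ordered assortments have guarantees that deteriorate with the number or the spread of the profits [5]. Our analysis of these assortments uses the threshold argument from prophet inequalities, which [11] applied to assortment problems.

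Our approximation scheme follows a known pattern: enumerate a small sample of the optimal solution, linearize, and round [3, 4, 14]. That pattern gives additive errors for bounded or dense instances. We need a multiplicative error, and our weights are unbounded even when $\kappa=0$. Claim 1 and Lemma 2 close this gap. Our lower bounds use birthday repetition [1] with an entropy argument in the style of [6], whose hardness result for densest subgraphs suggested our treatment of regular instances. We give a direct proof because we need the whole range of leverage values.

**Organization:** Section 2 defines the model and its leverage. Section 3 gives the polynomial-time guarantees, Section 4 the approximation scheme, and Section 5 the lower bounds. Section 6 covers extensions and Section 7 concludes. Proofs are in the appendices.

## 2. General Model and Leverage

### 2.1. The Model

There are $n\ge2$ products. Product $i$ has profit $r_i$ and base weight $u_i$, and it receives synergy weight $v_i^j$ from product $j$, with $v_i^i=0$. Unless we say otherwise, all results assume that
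$$r_i\ge0,\qquad u_i>0,\qquad v_i^j\ge0,$$
and that some profit is positive. Write $v_{i,j}=v_i^j+v_j^i$ and $u(S)=\sum_{i\in S}u_i$. For $x\in[0,1]^n$, define
$$w_i(x)=u_i+\sum_j v_i^jx_j,\qquad N(x)=\sum_i r_iw_i(x)x_i,\qquad D(x)=1+\sum_i w_i(x)x_i .$$

We identify an assortment $S$ with its indicator vector, and write $S+j$ and $S-j$ for adding and removing a product. A customer buys $i\in S$ with probability $P_i(S)=w_i(S)/D(S)$. The expected profit is $\Pi=N/D$, and $\delta^*$ denotes its maximum over all assortments. An instance is *regular* if $P_i(S)\le P_i(S-j)$ for all $S$ and all distinct $i,j\in S$. Runtime bounds omit a factor that is polynomial in the input size.

### 2.2. Leverage

Let $p_i=u_i/(1+u_i)$ be the purchase probability of product $i$ when it is offered alone. The *leverage* of an instance is the smallest $\kappa\ge0$ such that
$$P_i(\{i,j\})\le(1+\kappa p_j)\,p_i\qquad\forall\, i\ne j. \tag{1}$$

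Regular instances have $\kappa=0$. Small leverage does not force the synergy weights to be small. Two products with $u_i=u_j=1$ and $v_i^j=v_j^i$ satisfy (1) with $\kappa=0$, however large their synergy is.

Let $\theta=1+\kappa$ and $\tau=1/(4\sqrt\theta)$. We call product $i$ *light* if $u_i\le\tau$, and *heavy* otherwise.

**Claim 1.** *The following hold.*

i) *$P_i(S)\le\theta u_i$ for every assortment $S$ and every $i\in S$.*

ii) *If $i$ and $j$ are light, then $v_{i,j}\le6\theta u_iu_j$. Hence $D(S)\le1+u(S)+3\theta u(S)^2$ for every set $S$ of light products.*

iii) *If $K\ge1$ and $v_i^j\le Ku_iu_j$ for all $i\neq j$, then $\theta\le K$.*

### 2.3. The Parametric Problem

As in [15], we subtract the optimal expected profit from each $r_i$. With $F(S)=\sum_{i\in S}(r_i-\delta^*)w_i(S)$, we have
$$\Pi(S)=\delta^*+\frac{F(S)-\delta^*}{D(S)}. \tag{2}$$

An optimal assortment need not be revenue-ordered. However, if we sort an optimal assortment by profit, then $F$ is non-negative on every prefix. By (2), we can stop as soon as the prefix has enough weight. This argument does not involve the leverage.

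**Lemma 2.** *Let $S^*$ be an optimal assortment and $\epsilon\in(0,1)$. There exist $S\subseteq S^*$ and $j\in S$ such that $\Pi(S)\ge(1-\epsilon)\delta^*$ and $u(S-j)<1/\epsilon$.*

## 3. Polynomial-Time Approximations on General Synergy Graphs

### 3.1. Revenue-Ordered Assortments

An assortment is revenue-ordered if it has the form $\{i:r_i\ge t\}$. One of these is optimal when there is no synergy [18]. With synergy, their loss is linear in the leverage.

**Theorem 3.** *The best revenue-ordered assortment earns at least $\delta^*/(2+\kappa)$. For every $\kappa\ge0$, this ratio is tight among instances with leverage at most $\kappa$, even on a synergy path with three products.*

### 3.2. A Square-Root Guarantee

Revenue-ordered assortments miss cheap products whose role is to promote expensive ones. The benefit of such products is linear in their base weight, while the synergy among them is quadratic. By Claim 1, we can offer light products with total base weight $O(\tau)$ before the quadratic term matters. A heavy product is worth trying as the only promoter.

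For each revenue-ordered assortment $H$, we evaluate three types of candidates, and we return the best candidate overall.

1. The assortment $H$.
2. For each $j\notin H$, the assortment $A+j$, where $A\subseteq H$ maximizes
$$\frac{\sum_{i\in A}r_iv_i^j}{3/2+u_j+\sum_{i\in A}v_{i,j}}.$$
This is an ordinary MNL problem, so it is solved by sorting [18].
3. The assortments $H\cup T$, where $T$ is a prefix of the light products outside $H$, sorted by decreasing $G_j/u_j$, and $G_j=\sum_{i\in H}r_iv_i^j$.

**Theorem 4.** *This algorithm runs in polynomial time and earns at least $\delta^*/(112\sqrt{1+\kappa})$.*

We have not optimized the constant.

## 4. Sample-Based Linear Program

If we knew the weights $w_i(S)$ in a good assortment $S$, then the problem would be linear-fractional. We estimate these weights from a small subset of $S$, which we find by enumeration.

Fix $\epsilon\in(0,1/2]$, and let
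$$\Lambda=\left\lceil 18\,\theta\ln(8n)/\epsilon^2\right\rceil,\qquad \pi_j=\min\{1,\Lambda u_j\}.$$
Let $L=\{j:\pi_j<1\}$. All products in $L$ are light, because $\Lambda\ge4\sqrt\theta$. Given a set of products $R$, let $Q=R\setminus L$, and define the estimates
$$\hat w_i=u_i+\sum_{j\in R}v_i^j/\pi_j\qquad\forall\, i\in L.$$
We solve
$$\begin{aligned}
\max_{x\in[0,1]^n}\quad&\frac{\sum_{i\in Q}r_iw_i(x)+\sum_{i\in L}r_i\hat w_ix_i}{1+\sum_{i\in Q}w_i(x)+\sum_{i\in L}\hat w_ix_i}\\
\text{s.t.}\quad&(1-\epsilon)w_i(x)\le\hat w_i\le(1+\epsilon)w_i(x)&&\forall\, i\in L\\
&x_i=\mathbb 1[i\in Q]&&\forall\, i\notin L .
\end{aligned}\tag{3}$$

The numerator, denominator and constraints are affine in $x$, so Problem (3) is equivalent to a linear program [7]. Products outside $L$ may have arbitrarily large synergies. We never estimate their weights, because their decisions are fixed.

**Lemma 5.** *Let $S$ be any assortment, and let $R$ contain each $j\in S$ independently with probability $\pi_j$. With probability at least $3/4$, $S$ is feasible to Problem (3).*

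**Lemma 6.** *If $S$ is feasible to Problem (3) and $\hat x$ is optimal, then $\Pi(\hat x)\ge(1-4\epsilon)\Pi(S)$. Moreover, any $x\in[0,1]^n$ can be rounded in polynomial time to an assortment with expected profit at least $\Pi(x)$.*

For the assortment in Lemma 2, the sample has expected size at most $1+\Lambda/\epsilon$. We can therefore afford to try every possible sample.

**Theorem 7.** *For any synergy graph and any $\epsilon\in(0,1)$, a deterministic algorithm finds an assortment with expected profit at least $(1-\epsilon)\delta^*$ in time $n^{O((1+\kappa)\log n/\epsilon^3)}$. In particular, the runtime is $n^{O(\log n/\epsilon^3)}$ for regular instances.*

For regular instances, we may also allow negative profits. Removing all products with negative profit from an assortment cannot lower its expected profit.

## 5. Hardness under Bounded Leverage

ETH asserts that 3SAT has no deterministic algorithm whose runtime is subexponential in the number of variables [13].

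**Theorem 8.** *Assume ETH. There are absolute constants $\epsilon_0>0$ and $C$ such that the following hold for deterministic algorithms and every $\eta\in(0,1)$.*

i) *Fix a rational $c\ge0$. No algorithm with runtime $2^{(\log n)^{2+c-\eta}}$ earns $(1-\epsilon_0)\delta^*$ on all instances with $1+\kappa\le(\log n)^c$. For $c=0$, this holds even for regular instances.*

ii) *Fix an integer $K\ge1$. No algorithm with runtime $2^{(\log n)^{2-\eta}}$ earns $C\delta^*/\sqrt K$ on all instances with $1+\kappa\le K$.*

Part (i) matches Theorem 7, and part (ii) matches Theorem 4.

Both reductions start from a bounded-degree graph with $M$ vertices and create one product for each $\ell$-tuple of vertices. Two products have extra synergy when an edge joins their tuples. If the graph has no large independent set, then every large assortment has extra synergy on an $\Omega(\ell^2/M)$-fraction of its pairs. Leverage of order $M/\ell^2$ is enough to make this visible in the profit. Longer tuples thus trade leverage for the number of products.

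## 6. Extensions

### 6.1. Cardinality Constraints

Lemma 2 compares an optimal assortment only with its own subsets, so it remains valid when the size of the assortment is limited. Only the rounding has to change.

**Lemma 9.** *Theorem 7 also holds under a constraint $|S|\le b$, with $\delta^*$ denoting the constrained optimum.*

### 6.2. Bounded Total Base Weight

Let $U=\sum_iu_i$. If the no-purchase probability under the full assortment is at least a constant, then $U$ is bounded. In this case, we can draw the sample before we know the assortment.

**Lemma 10.** *For any $\epsilon\in(0,1)$, a randomized algorithm with runtime $n^{O((1+\kappa)U/\epsilon^2)}$ earns at least $(1-\epsilon)\delta^*$ with probability at least $1/4$.*

For fixed $\kappa$ and $U$, this is a polynomial-time approximation scheme.

### 6.3. Negative Synergy Weights

The model in [15] also permits negative synergy weights, provided that all preference weights stay positive. Our scheme cannot extend to this case unless NP has quasi-polynomial time algorithms.

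**Lemma 11.** *With negative synergy weights and positive preference weights, assortment optimization is APX-hard even when $\kappa=0$.*

## 7. Conclusion

With non-negative additive synergy and non-negative profits, a parameter that is visible in two-product assortments controls how well the retailer can optimize, whatever the synergy graph.

We prove that our hard instances with $\kappa=0$ are regular, but not that they arise from random utility maximization. Whether that stronger property yields a polynomial-time approximation scheme remains open. It would also be interesting to treat multiplicative synergy, several customer types, and loss leaders with negative profit.

## A. Leverage and the Parametric Problem

*Proof of Claim 1.* Let $a_{ij}=(1+\kappa p_j)p_i$. Multiplying (1) by $D(\{i,j\})=1+u_i+u_j+v_{i,j}$ gives
$$u_i+v_i^j\le(1+\kappa p_j)u_i+a_{ij}u_j+a_{ij}v_{i,j}.$$
Since $p_i\le u_i$ and $p_j(1+u_j)=u_j$, we have $\kappa p_ju_i+a_{ij}u_j\le\theta u_iu_j$. Hence
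$$v_i^j\le\theta u_iu_j+a_{ij}v_{i,j}. \tag{A.1}$$

For (i), we use $a_{ij}\le\theta u_i$ and sum (A.1) over $j\in S-i$:
$$w_i(S)\le\theta u_i\Big(1+\sum_{j\in S-i}(u_j+v_{i,j})\Big)\le\theta u_iD(S).$$

For (ii), light products satisfy $a_{ij},a_{ji}\le\tau+\theta\tau^2\le5/16$. Adding (A.1) for the two orders of the pair gives $v_{i,j}\le2\theta u_iu_j+\frac58v_{i,j}$, so $v_{i,j}\le6\theta u_iu_j$. The bound on $D(S)$ follows by summing over unordered pairs.

For (iii), $P_i(\{i,j\})$ increases in $v_i^j$ and decreases in $v_j^i$. Therefore,
$$\frac{P_i(\{i,j\})}{p_i}\le\frac{(1+Ku_j)(1+u_i)}{1+u_i+u_j+Ku_iu_j}=1+\frac{(K-1)u_j}{1+u_i+u_j+Ku_iu_j}\le1+(K-1)p_j.\qquad\square$$

*Proof of Lemma 2.* By (2), $F(S^*)=\delta^*$ and $F(S)\le\delta^*$ for every $S\subseteq S^*$. Sort $S^*$ by decreasing profit, and let $S_t$ be the prefix with $t$ products. We show by induction that $F(S_t)\ge0$, starting from $F(S_0)=0$.

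Let $j$ be the last product in $S_t$. If $r_j\ge\delta^*$, then every term of $F(S_t)$ is non-negative. Suppose that $r_j<\delta^*$. For any $S$ containing $j$,
$$F(S)-F(S-j)=(r_j-\delta^*)u_j+\sum_{i\in S-j}\Big((r_j-\delta^*)v_j^i+(r_i-\delta^*)v_i^j\Big).$$
The summands for $i\in S^*\setminus S_t$ are non-positive, because $r_i\le r_j<\delta^*$. Hence
$$F(S_t)-F(S_{t-1})\ge F(S^*)-F(S^*-j)\ge0,$$
which completes the induction.

If $u(S^*)<1/\epsilon$, take $S=S^*$ and any $j\in S$. Otherwise, let $S$ be the shortest prefix with $u(S)\ge1/\epsilon$, and let $j$ be its last product. Then $D(S)\ge1/\epsilon$ and $F(S)\ge0$, so (2) gives $\Pi(S)\ge(1-\epsilon)\delta^*$. $\square$

## B. Polynomial-Time Approximations

*Proof of Theorem 3.* Let $\rho$ be the best revenue-ordered profit, and let $H=\{i:r_i>\rho\}$. Rearranging $\Pi(H)\le\rho$ gives $\sum_{i\in H}(r_i-\rho)w_i(H)\le\rho$, so $\sum_{i\in H}(r_i-\rho)u_i\le\rho$. By Claim 1(i), every assortment $S$ satisfies
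$$\Pi(S)\le\rho+\sum_{i\in S\cap H}(r_i-\rho)P_i(S)\le\rho+\theta\rho=(2+\kappa)\rho.$$

For tightness, let $M$ be large and take three products with
$$(r_1,r_2,r_3)=(M,\;1+1/M,\;1),\qquad(u_1,u_2,u_3)=(1/M,\;M,\;M).$$
Set $v_1^3=\theta u_1u_3$ and $v_2^3=\theta u_2u_3$, and let all other synergy weights be zero. By Claim 1(iii), the leverage is at most $\kappa$. As $M\to\infty$, the expected profits of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ all tend to $1$, whereas
$$\Pi(\{1,3\})=\frac{1+\theta M+M}{1+1/M+\theta+M}\to2+\kappa.\qquad\square$$

*Proof of Theorem 4.* The algorithm evaluates $O(n^2)$ candidates, each found in polynomial time. We show that some candidate for $H=\{i:r_i\ge\delta^*/2\}$ earns at least $\delta^*\tau/28=\delta^*/(112\sqrt\theta)$.

If $u(H)\ge\tau$, then $\Pi(H)\ge\frac{\delta^*}{2}\cdot\frac{\tau}{1+\tau}\ge\frac25\delta^*\tau$, and we are done. Assume that $u(H)<\tau$. Then every product in $H$ is light, and $D(H)\le3/2$ by Claim 1(ii).

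Let $S^*$ be optimal, with $D^*=D(S^*)$, $A^*=S^*\cap H$ and $B=S^*\setminus H$. For $j\in B$, define
$$g_j=\sum_{i\in A^*}r_iv_i^j,\qquad c_j=u_j+\sum_{i\in A^*}v_{i,j}.$$
Note that $D^*\ge1+\sum_{j\in B}c_j$. Sales of products in $B$ contribute at most $\delta^*/2$ to $\Pi(S^*)$, so
$$N(A^*)+\sum_{j\in B}g_j\ge\delta^*D^*/2.$$
One of the following three cases must hold.

*Case 1: $N(A^*)\ge\delta^*D^*/4$.* Since $N(H)\ge N(A^*)\ge\delta^*/4$, we have $\Pi(H)\ge\delta^*/6$.

*Case 2: the sum of $g_j$ over the heavy products in $B$ is at least $\delta^*D^*/8$.* Then some heavy $j\in B$ has $g_j\ge\delta^*c_j/8$, and $c_j\ge\tau$. For every $A\subseteq H$, the ratio maximized by the second type of candidate is a lower bound on $\Pi(A+j)$, because $D(A)\le3/2$. At $A=A^*$, this ratio is
$$\frac{g_j}{3/2+c_j}\ge\frac{\delta^*}{8}\cdot\frac{\tau}{3/2+\tau}\ge\frac{\delta^*\tau}{14}.$$

*Case 3: the set $B'$ of light products in $B$ has $\sum_{j\in B'}g_j\ge\delta^*D^*/8$.* Since $G_j\ge g_j$, we have $\sum_{j\in B'}G_j\ge\delta^*(1+u(B'))/8$. Let $T$ be the shortest prefix with $u(T)\ge\tau$, or the entire list if no such prefix exists. Then $u(T)\le2\tau$. A greedy prefix is optimal for the fractional knapsack problem whose capacity is its own weight, so
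$$\sum_{j\in T}G_j\ge\min\Big\{1,\frac{\tau}{u(B')}\Big\}\sum_{j\in B'}G_j\ge\frac{\delta^*\tau}{8}.$$
All products in $H\cup T$ are light and $u(H\cup T)\le3\tau$, so $D(H\cup T)\le1+\frac34+\frac{27}{16}<\frac72$. Hence $\Pi(H\cup T)\ge\delta^*\tau/28$. $\square$

## C. The Approximation Scheme

*Proof of Lemma 5.* Every product in $S\setminus L$ is sampled, so $Q=S\setminus L$ and the equality constraints hold.

Fix $i\in L$ and let $W=w_i(S)\ge u_i$. We have $\mathbb E[\hat w_i]=W$. The random part of $\hat w_i$ is the sum of the independent terms $\mathbb 1[j\in R]\,v_i^j/\pi_j$ over $j\in S\cap L$. By Claim 1(ii), each term lies in $[0,\beta]$, where $\beta=6\theta u_i/\Lambda$. The variance of $\hat w_i$ is therefore at most $\beta W$. Bernstein's inequality gives
$$\Pr\big[|\hat w_i-W|>\epsilon W\big]\le2\exp\Big(-\frac{\epsilon^2W}{3\beta}\Big)\le2\exp\Big(-\frac{\epsilon^2\Lambda}{18\theta}\Big)\le\frac1{4n}.$$
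A union bound over $i\in L$ completes the proof. $\square$

*Proof of Lemma 6.* Let $\hat\Pi$ be the objective function of Problem (3). At a feasible $x$, its numerator and denominator lie between $1-\epsilon$ and $1+\epsilon$ times $N(x)$ and $D(x)$, respectively. With $q=(1-\epsilon)/(1+\epsilon)$, we obtain
$$\Pi(\hat x)\ge q\,\hat\Pi(\hat x)\ge q\,\hat\Pi(S)\ge q^2\,\Pi(S)\ge(1-4\epsilon)\Pi(S).$$

Since $v_i^i=0$, both $N$ and $D$ are affine in each single coordinate, and $D\ge1$. Thus $\Pi$ is monotone in that coordinate when the others are fixed. We round by moving the coordinates, one at a time, to the better endpoint. $\square$

*Proof of Theorem 7.* For every set $R$ with $|R|\le2(1+\Lambda/\epsilon)$, we solve Problem (3) and, if it is feasible, round its optimal solution. We return the best assortment found. There are $n^{O(\theta\log n/\epsilon^3)}$ such sets.

Take $S$ and $j$ from Lemma 2, and sample $R$ from $S$ as in Lemma 5. Then $\mathbb E|R|\le1+\Lambda u(S-j)\le1+\Lambda/\epsilon$. By Markov's inequality and Lemma 5, with probability at least $1/4$, the set $R$ is among those enumerated and $S$ is feasible to Problem (3). Hence such a set exists. By Lemma 6, it yields expected profit at least $(1-4\epsilon)(1-\epsilon)\delta^*\ge(1-5\epsilon)\delta^*$. We run the algorithm with $\epsilon/5$ in place of $\epsilon$. $\square$

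## D. Lower Bounds

We use a standard consequence of ETH. It follows from the sparsification lemma [13], the PCP theorem with quasi-linear size [9], and the linear-size reductions to bounded-occurrence 3SAT and to independent set [16].

**Fact D.1.** *There are constants $\Delta$ and $\gamma>0$ with the following property. Call a graph with $M$ vertices and maximum degree at most $\Delta$ a yes-graph if it has an independent set of size $M/3$. Call it a no-graph if all of its independent sets have size at most $(1/3-\gamma)M$. Under ETH, for every $\eta'>0$, no deterministic algorithm distinguishes the two in time $2^{M^{1-\eta'}}$.*

Let $V$ be the vertex set, and let $k=(M/3)^\ell$. Two tuples in $V^\ell$ *conflict* if an entry of one is adjacent to an entry of the other. In a yes-graph, the tuples drawn from the independent set form a set of $k$ tuples with no conflicts.

**Lemma D.2.** *There are constants $\sigma>0$ and $c_0\in(0,1]$, depending only on $\Delta$ and $\gamma$, such that the following holds for all large $M$ and all $2\le\ell\le2\sqrt M$. In a no-graph, every $S\subseteq V^\ell$ with $|S|\ge e^{-\sigma\ell}k$ contains at least $c_0(\ell^2/M)|S|^2$ ordered pairs of distinct conflicting tuples.*

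*Proof.* Let $\varphi$ be the binary entropy function, with natural logarithms. Choose $\sigma>0$ and $\zeta\in(0,1/2)$ small enough that
$$\frac{\ln3+\sigma+\varphi(\zeta)}{1-\zeta}\le\ln\frac1{1/3-\gamma/4}.$$
Let $T$ be uniform on $S$. For each position $p$, let $\mu_p$ be the conditional distribution of $T_p$ given $T_1,\dots,T_{p-1}$, and let $U_p=\{a\in V:\mu_p(a)\ge\zeta/M\}$. Both are random, as they depend on the earlier entries.

We first show that $U_p$ is large on average. The mass $m$ of $\mu_p$ outside $U_p$ is at most $\zeta$, so
$$\mathrm{Ent}(\mu_p)\le\varphi(\zeta)+(1-m)\ln|U_p|+m\ln M.$$
It follows that $(1-\zeta)\ln(M/|U_p|)\le\ln M-\mathrm{Ent}(\mu_p)+\varphi(\zeta)$. By the chain rule,
$$\sum_p\mathbb E[\mathrm{Ent}(\mu_p)]=\ln|S|\ge\ell(\ln M-\ln3-\sigma).$$
Averaging over $p$ and applying Jensen's inequality gives $\frac1\ell\sum_p\mathbb E|U_p|\ge(1/3-\gamma/4)M$.

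Let $f(a)=\frac1\ell\sum_p\Pr[a\in U_p]$. The set $\{a:f(a)\ge\gamma/4\}$ has at least $(1/3-\gamma/2)M$ vertices. It spans at least $\gamma M/2$ edges, because deleting one endpoint of each edge leaves an independent set. Summing over ordered pairs of adjacent vertices, we get
$$\sum_{a\sim a'}f(a)f(a')\ge\gamma^3M/16. \tag{D.1}$$

Next, we thin the tuple to control correlations. Given $T$, mark each position $p$ independently, with probability $\zeta/(M\mu_p(T_p))$ if $T_p\in U_p$ and with probability zero otherwise. Conditional on the earlier entries and their marks,
$$\Pr[T_p=a\text{ and }p\text{ is marked}]=(\zeta/M)\,\mathbb 1[a\in U_p]\le1/M.$$
Hence two distinct positions are both marked and take prescribed values with probability at most $1/M^2$.

Let $T'$ be an independent marked copy of $T$. Let $Z$ count the pairs $(p,p')$ such that $p$ is marked in $T$, $p'$ is marked in $T'$, and $T_p$ is adjacent to $T'_{p'}$. By (D.1),
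$$\mathbb E[Z]=\Big(\frac{\zeta\ell}{M}\Big)^2\sum_{a\sim a'}f(a)f(a')\ge\frac{\zeta^2\gamma^3}{16}\cdot\frac{\ell^2}{M}.$$
Two pairs of positions can agree in both coordinates, in exactly one, or in neither. These three cases give
$$\mathbb E[Z^2]\le\ell^2\frac{M\Delta}{M^2}+2\ell^3\frac{M\Delta^2}{M^3}+\ell^4\frac{(M\Delta)^2}{M^4}\le7\Delta^2\frac{\ell^2}{M}.$$
Therefore $\Pr[Z>0]\ge\mathbb E[Z]^2/\mathbb E[Z^2]\ge2c_0\ell^2/M$ for a constant $c_0\in(0,1]$.

If $Z>0$, then $T$ and $T'$ conflict. Finally, the two tuples are equal with probability $1/|S|\le(3e^\sigma/M)^2$, which is at most $c_0\ell^2/M$ for large $M$. $\square$

*Proof of Theorem 8(i).* Let $\ell=\lceil M^{1/(2+c)}\rceil$ and $\lambda=M/(2\ell^2)$. We create one product for each tuple $t\in V^\ell$ and one target product $h$, so $n=M^\ell+1$. For distinct tuples $t$ and $t'$, set
$$r_t=1,\qquad u_t=\frac3k+\frac2{k^2},\qquad v_t^{t'}=\frac{2+\lambda\,\mathbb 1[t,t'\text{ conflict}]}{k^2},$$
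$$r_h=2,\qquad u_h=1,\qquad v_h^t=\frac1k,\qquad v_t^h=0.$$

*The gap.* For a set $S$ of tuples, let $s=|S|/k$, and let $y$ be $\lambda/k^2$ times the number of ordered pairs of distinct conflicting tuples in $S$. The tuples in $S$ have total weight $3s+2s^2+y$, and $w_h(S)=1+s$. Hence $\Pi(S)<1$, and
$$\Pi(S+h)=1+\frac{s}{2(1+s)^2+y}.$$
A yes-graph has a set with $s=1$ and $y=0$, so $\delta^*\ge1+1/8$.

Now consider a no-graph with $M$ large. If $s<1/2$, then the fraction above is at most $1/9$. If $s\ge1/2$, then Lemma D.2 gives $y\ge c_0s^2/2\ge c_0s/4$. Since $2(1+s)^2\ge8s$, the fraction is at most $1/(8+c_0/4)$. Thus a $(1-\epsilon_0)$-approximation distinguishes the two cases, for an absolute constant $\epsilon_0>0$.

*The leverage.* By Claim 1(iii), $\theta\le1+\lambda\le1+\ell^c/2$. If $c>0$, this is at most $(\log n)^c$ for large $M$, because $\log n\ge\ell\log M$.

If $c=0$, then $\lambda\le1/2$, and we show that the instance is regular. For an assortment $A$ containing $i$ and $j$, let $d_j=D(A)-D(A-j)$. The inequality $P_i(A)\le P_i(A-j)$ is equivalent to
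$$v_i^j\,D(A)\le w_i(A)\,d_j. \tag{D.2}$$
This is immediate when $j=h$, so let $j$ be a tuple. If $A$ contains $sk$ tuples, then $D(A)\le2+4s+\frac52s^2$. For $k\ge2$, we also have
$$d_j\ge\frac{3+4s-2/k+\mathbb 1[h\in A]}{k}\ge\frac{2+4s+\mathbb 1[h\in A]}{k}.$$
If $i$ is a tuple, then $v_i^j\le5/(2k^2)$ and $w_i(A)\ge(3+2s)/k$. In this case (D.2) follows from
$$\tfrac52\big(2+4s+\tfrac52s^2\big)\le(3+2s)(2+4s).$$
If $i=h$, then (D.2) follows from $2+4s+\frac52s^2\le(1+s)(3+4s)$. Both inequalities hold coefficient by coefficient.

*The runtime.* We have $\log n=O(M^{1/(2+c)}\log M)$. Building the instance and running the supposed algorithm therefore takes time $2^{M^{1-\eta'}}$ for some $\eta'>0$. This contradicts Fact D.1. $\square$

*Proof of Theorem 8(ii).* Use the same products with $\ell=\lceil\sqrt M\rceil$, and set
$$r_t=0,\qquad u_t=\frac1k,\qquad v_t^{t'}=\frac{K\,\mathbb 1[t,t'\text{ conflict}]}{k^2},$$
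$$r_h=1,\qquad u_h=\frac1K,\qquad v_h^t=\frac1k,\qquad v_t^h=0.$$
By Claim 1(iii), $\theta\le K$. Assortments without $h$ earn nothing. Defining $s$ and $y$ as before, with $K$ in place of $\lambda$, we have
$$\Pi(S+h)=\frac{1/K+s}{1+1/K+2s+y}.$$
In a yes-graph, $s=1$ and $y=0$ give $\delta^*\ge1/3$.

Consider a no-graph with $M$ large enough that $e^{-\sigma\ell}\le1/\sqrt K$. If $s\le1/\sqrt K$, then the expected profit is at most $2/\sqrt K$. Otherwise, Lemma D.2 gives $y\ge c_0Ks^2$, so the expected profit is at most $1/K+1/(c_0\sqrt K)$. In both cases, it is at most $(1+1/c_0)/\sqrt K$.

With $C=3(2+1/c_0)$, an algorithm that earns $C\delta^*/\sqrt K$ distinguishes yes-graphs from no-graphs. Since $\log n=O(\sqrt M\log M)$, this again contradicts Fact D.1. $\square$

## E. Other Proofs

*Proof of Lemma 9.* If $b<4/\epsilon^3$, we enumerate all feasible assortments. Otherwise, we add the constraint $\sum_ix_i\le b$ to Problem (3). Lemma 2 holds for the constrained optimum, since subsets of a feasible assortment are feasible. As in the proof of Theorem 7, the enumeration finds $\hat x$ with $\sum_i\hat x_i\le b$ and $\Pi(\hat x)\ge(1-5\epsilon)\delta^*$.

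Let $X$ contain each product $i$ independently with probability $(1-\epsilon)\hat x_i$. Condition on one or two given products being in $X$. The number of other products in $X$ has mean at most $(1-\epsilon)b$ and variance at most $b$. By Chebyshev's inequality, the conditional probability that $|X|>b$ is at most $b/(\epsilon b-2)^2\le4/(\epsilon^2b)\le\epsilon$.

The polynomials $N$ and $D$ are multilinear, have degree at most two, and have non-negative coefficients. Hence
$$\mathbb E\big[N(X)\,\mathbb 1[|X|\le b]\big]\ge(1-\epsilon)^3N(\hat x),\qquad\mathbb E[D(X)]\le D(\hat x).$$
With $\delta=(1-\epsilon)^3\Pi(\hat x)>0$, the quantity $N(X)\mathbb 1[|X|\le b]-\delta D(X)$ has non-negative expectation. Its conditional expectations can be computed in polynomial time, term by term, with a dynamic program for the distribution of $|X|$.

Fixing the coordinates one at a time yields an outcome at which this quantity is non-negative. That outcome has $|X|\le b$ and $\Pi(X)\ge\delta\ge(1-8\epsilon)\delta^*$. We run the algorithm with $\epsilon/8$ in place of $\epsilon$. $\square$

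*Proof of Lemma 10.* Draw a set $R_0$ that contains each of the $n$ products independently with probability $\pi_j$. If $|R_0|>2\Lambda U$, which happens with probability at most $1/2$, return any assortment. Otherwise, solve and round Problem (3) for every $R\subseteq R_0$, and return the best result. There are at most $2^{2\Lambda U}=n^{O(\theta U/\epsilon^2)}$ such subsets.

For an optimal assortment $S^*$, the set $R_0\cap S^*$ has the distribution in Lemma 5. By Lemmas 5 and 6, we earn at least $(1-4\epsilon)\delta^*$ with probability at least $1/4$. We run the algorithm with $\epsilon/4$ in place of $\epsilon$. $\square$

*Proof of Lemma 11.* We reduce from maximum directed cut, which is APX-hard [16]. Given a digraph with $n$ vertices and $m$ arcs, let $\omega=1/(m+1)^2$. For each vertex $i$, set $r_i=1$ and $u_i=\omega(\mathrm{outdeg}(i)+1/n)$. Set $v_i^j=-\omega$ for each arc $(i,j)$, and let all other synergy weights be zero.

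All preference weights are positive. Pairing $j$ with $i$ does not raise the weight of $i$ and adds a competitor, so $\kappa=0$.

An assortment $S$ has total weight $W=\omega(\mathrm{cut}(S)+|S|/n)\le1/(m+1)$, where $\mathrm{cut}(S)$ counts the arcs leaving $S$. Its expected profit is $W/(1+W)$. Since the maximum cut has at least $m/4$ arcs, approximation ratios are preserved up to an additive $O(1/m)$. $\square$
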